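# Two Moments Suffice for Pricing and Admission with Stochastic Token Consumption

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that sells LLM calls commits to a price and a token cap before it learns how much capacity the request will use. The guarantee proposed for this problem with an offline forecast contains a term of order $\sqrt T$ even when the forecast is exact. We ask what a forecast must certify for the platform to do essentially as well as the optimal dynamic policy that knows every consumption distribution.

Means and covariances are enough. Suppose the forecast gives the means of each segment–product cell to within $\varepsilon$ and its consumption covariance to within a factor $1\pm\kappa$. We construct a policy that respects capacity on every sample path and has regret

$$\widetilde O\big(1+T\varepsilon+\sqrt T\,\kappa\big)$$

against the optimal dynamic policy. With exact moments, regret is polylogarithmic. The bounded consumption laws are otherwise arbitrary and unknown, the number of resources is any constant, and the bound is uniform over capacities. No condition is placed on the fluid linear program.

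The proof rests on an invariance principle: two moments determine the optimal value to the same accuracy, and its dependence on $\varepsilon$ and $\kappa$ is sharp up to logarithms. The principle requires no smoothness of the value function and allows singular covariances.

## 1. Introduction

An LLM service offers a menu of products, each with a model tier, a token cap, and a price. Accepted requests draw on shared capacities, and output length is revealed only afterward. The platform is unlikely to know the joint distribution of tokens, compute, and premium-model time for each product. It may well have validated summary statistics.

Wong (2026) formulates this problem with a certified forecast of the means and a reservation check that enforces capacity. For $J$ cells, that paper states a regret bound $\widetilde O(\sqrt T+\min\{T\varepsilon,\sqrt{JT}\})$ against a fluid relaxation. It associates faster rates with structural conditions such as stable dual solutions.

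The leading $\sqrt T$ hides the value of a good forecast. At degenerate capacities the fluid relaxation exceeds the revenue of every policy by this order. A shadow-price controller can also fall short of the best policy by this order, because it ignores variability. The natural benchmark is therefore the optimal dynamic policy. That policy is computed from entire distributions, and its value function can have kinks and lattice effects. It is not evident that any short list of statistics can replace the distributions. We prove that the first two moments can.

### 1.1 Contributions

**Polylogarithmic regret from a two-moment forecast.** Theorem 3 gives regret $\widetilde O(1+T\varepsilon+\sqrt T\kappa)$ against the fully informed optimal policy. We know of no earlier bound for unknown consumption laws that is polylogarithmic uniformly over degenerate and nearly degenerate instances.

**An invariance principle for the optimal value.** Theorem 2 shows that a Gaussian dynamic program, computed from the forecast alone, predicts optimal revenue to the same accuracy. Skewness, atoms at token caps, and all other features of the distributions are together worth at most a polylogarithmic amount.

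**A comparison method without smoothness.** The usual approach smooths the value function and adds up one-step Taylor errors, which loses a power of $T$. We store these errors in a signed measure and let them diffuse. A heavy-tailed kernel of polylogarithmic mean width dominates the stored errors pointwise, so Bellman's inequality can still be applied.

### 1.2 What is not claimed

The bounds are polynomial in $J$, with a power of $\log T$ that is linear in the number of resources. Neither power is optimized. Constants depend on the smallest *positive* eigenvalue of the forecast covariances. Segment probabilities are known. The policy solves dynamic programs over the resource vector, and we claim no computational efficiency. Sharpness in $\kappa$ is proved for the optimal value, not for the regret of learning policies.

## 2. Related Work

### 2.1 Revenue management and dynamic pricing

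Fluid heuristics lose $O(\sqrt T)$ (Gallego and van Ryzin, 1994). With known demand and regularity conditions, re-solving achieves logarithmic or constant loss (Jasin, 2014; Wang and Wang, 2022). Bumpensanti and Wang (2020), Vera et al. (2021), and Jiang et al. (2025) obtain constant or polylogarithmic loss without nondegeneracy. They use known distributions, and the resource requirement of a sale is known when the decision is made. Ao et al. (2026) study certified forecasts in resource-constrained pricing with linear demand. Our model is that of Wong (2026), with covariances added to the forecast.

### 2.2 Online allocation and knapsack learning

Without a forecast, bandits with knapsacks have worst-case regret of order $\sqrt T$ when capacity is proportional to $T$ (Badanidiyuru et al., 2013). The logarithmic bounds of Flajolet and Jaillet (2015) and Li et al. (2021) depend on gaps in the underlying linear program. Our bound involves no such gap.

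### 2.3 Gaussian approximation of controlled systems

The closest result in spirit is that of Yan et al. (2024). They use a Gaussian program to beat the fluid rate in degenerate restless bandits, with a fixed number of stages, known transitions, and a unique fluid optimum.

The closest results mathematically are rates in Peng's central limit theorem, which concern controlled walks without drift. In our normalization, Krylov (2018) obtains error $O(T^{1/3})$, or $O(T^{1/4})$ when third moments vanish. Song (2026) obtains $O(\log T)$ in dimension one. Our setting has several dimensions, controlled drift of order one per step, and covariances with different ranges. The coupling of Komlós et al. (1975) has logarithmic error, but it looks ahead and so does not directly transfer policies.

We borrow one-step replacement from Lindeberg (1922) and the averaging of translated Bellman inequalities from Krylov. Identity (9) below is a path-dependent intertwining in the spirit of Rogers and Pitman (1981). The regret proof uses doubling epochs (Jaksch et al., 2010), a Gibbs-sampling step, and the moment argument of Khas'minskii (1959).

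## 3. System Model

### 3.1 Arrivals, products, and feedback

There are $T\ge2$ periods and $m$ resources. Segments $X_t$ are i.i.d. on a finite set, with known probabilities $q_x$. After seeing $X_t$, the platform offers a product $a_t$ from a finite menu $\mathcal A$ or takes the no-offer action $0$. A *cell* is a pair $j=(x,a)$ with $a\in\mathcal A$, and there are $J$ cells. Write $j_t=(X_t,a_t)$.

Offering cell $j$ produces an observed revenue and consumption $(R_t,C_t)\in[0,1]^{1+m}$, drawn afresh from an unknown law. Let $r_j$ be the mean revenue. Let $Q_j$ be the law of consumption, with mean $c_j$ and covariance $\Sigma_j$. These laws include the event of no purchase. Action $0$ earns and consumes nothing.

### 3.2 Capacity and reservation envelopes

Capacity is any vector $B\in[1,\infty)^m$, and $z_t=\sum_{t'<t}C_{t'}$ is cumulative use. Product $a$ has a known envelope $u_a\in[0,1]^m$ that bounds its consumption. Our policy offers $a$ only if $z_t+u_a\le B$.

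**Assumption 1 (Bounded revenue per unit).** A known $\Lambda\ge1$ satisfies $r_{x,a}\le\Lambda\, c_{x,a,i}$ whenever $u_{a,i}>0$.

For posted prices, $\Lambda$ bounds the price divided by the mean use, given purchase, of each resource that the product reserves.

### 3.3 Offline predictions with valid radii

**Assumption 2 (Two-moment forecast).** The platform knows $(\tilde r_j,\tilde c_j)\in[0,1]^{1+m}$, positive semidefinite matrices $\tilde\Sigma_j$, and radii $\varepsilon,\kappa\in[0,1/2]$ such that

$$|r_j-\tilde r_j|\le\varepsilon,\qquad \|c_j-\tilde c_j\|_\infty\le\varepsilon,\qquad(1-\kappa)\tilde\Sigma_j\preceq\Sigma_j\preceq(1+\kappa)\tilde\Sigma_j. \tag{1}$$

The *noise space* $V_j$ is the range of $\tilde\Sigma_j$. Let $G\le J$ be the number of distinct nonzero noise spaces. Let $\sigma^2$ be the smallest positive eigenvalue among the $\tilde\Sigma_j$. If all these matrices vanish, set $G=\sigma=1$.

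The symbols $\lesssim$ and $O(\cdot)$ hide factors depending only on $m$ and $\sigma$. We put $L=M_0\log T$, where $M_0=M_0(m,\sigma)$ is sufficiently large. Hidden factors never depend on $M_0$.

## 4. Dynamic Benchmark

### 4.1 Optimal policy and regret

Let $\mathrm{OPT}$ be the largest expected revenue of a nonanticipating policy that knows all outcome laws and satisfies $z_{T+1}\le B$ almost surely. Regret is

$$\mathrm{Reg}_T=\mathrm{OPT}-\mathbb E\sum_{t=1}^TR_t .$$

### 4.2 Models consistent with the forecast

A *model* $P$ assigns to each cell a reward $r_j^P\in[0,1]$ and a law $P_j$ on $\mathbb R^m$. The reward, the mean $c_j^P$, and the covariance must satisfy (1). The centered law $P_j^\circ$ must satisfy

$$\int e^{\langle\xi,y\rangle}P_j^\circ(dy)\le e^{m\|\xi\|_2^2/2}\qquad(\xi\in\mathbb R^m). \tag{2}$$

Every law on $[0,1]^m$ satisfies (2) by Hoeffding's lemma, so the truth $Q$ is a model. Since $\tilde\Sigma_j\preceq2\Sigma_j\preceq (m/2)I$, so is the Gaussian model $\mathcal N$ with rewards $\tilde r_j$ and laws $N(\tilde c_j,\tilde\Sigma_j)$.

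In every model, $P_j^\circ$ is supported on $V_j$ and has covariance at least $\sigma^2/2$ there. The covariances of a cell in two models differ by at most $m\kappa$ in operator norm.

### 4.3 Penalized dynamic program

For a model $P$ and a submenu $\mathcal A'\subseteq\mathcal A$, define on $\mathbb R^m$

$$\begin{aligned}
W^P_{T+1}(z)&=-\Lambda\sum_i(z_i-B_i+1)^+,\\
F^P_t(z,x,a)&=r^P_{x,a}+\int W^P_{t+1}(z+c)\,P_{x,a}(dc),\\
W^P_t(z)&=\sum_xq_x\max_{a\in\mathcal A'\cup\{0\}}F^P_t(z,x,a).
\end{aligned}\tag{3}$$

The default is $\mathcal A'=\mathcal A$. The *Bellman gap* is

$$g^P_t(z,x,a)=\max_{a'\in\mathcal A'\cup\{0\}}F^P_t(z,x,a')-F^P_t(z,x,a).$$

By backward induction, $W_t^P$ is $\Lambda$-Lipschitz in $\ell_1$. Hence $0\le g_t^P\lesssim\Lambda$ and $|W_t^P-W_{t+1}^P|\lesssim\Lambda$.

Resource $i$ is *closed* at $z$ if $z_i>B_i-1$. Product $a$ is *open* if $u_{a,i}=0$ for every closed resource. When $z\le B$, every open product passes the reservation check.

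**Lemma 1 (Penalty).** We have $W_1^Q(0)\le\mathrm{OPT}\le W_1^Q(0)+m\Lambda$. Restricting the menu to the products open at $z$ does not change $W^Q_t(z')$ for any $z'\ge z$.

The proof is in Appendix A.

## 5. Virtual-Ledger Control

The policy fits a model that agrees with both the forecast and the data. An optimal policy for that model may rely on fine features that the true laws lack. We therefore run it on a virtual ledger, whose entries resemble draws from the fitted model and whose total stays close to actual use.

### 5.1 Ledger update

Fix an orthonormal basis of each noise space $V$, and let $|y|$ be the $\ell_1$ norm in that basis. With $d=\dim V$, define the probability density

$$\varphi_s(y)=\prod_{i=1}^d\frac{\operatorname{sech}(y_i/s)}{\pi s}\qquad(y\in V).$$

Each cell keeps a *carry* $y\in V_j$. After observing consumption $C$, the policy draws a ledger entry $\hat C$ and updates the carry:

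$$\mathbb P(\hat C\in dc\mid y,C)\ \propto\ \varphi_L(y+C-c)\,P_j(dc),\qquad y\leftarrow y+C-\hat C. \tag{4}$$

If $V_j=\{0\}$, then $y=0$ and $\hat C=C$.

### 5.2 The policy

Put $N=2+\lceil\log_2T\rceil$. A *moment* below is the expectation of a monomial of degree at most $N$ in the consumption vector.

**Algorithm 1.** Each epoch begins at some time $t_0$, with $n_j$ past observations of cell $j$.

1. Let $\mathcal A'$ be the products open at $z_{t_0}$.
2. For each cell, set $r_j^P=\tilde r_j$ and choose a law $P_j$ on $[0,1]^m$ whose mean and covariance satisfy (1). If $n_j\ge1$, also require that:
   - $P_j$ is supported on the translate of $V_j$ through the cell's first observation;
   - every moment of $P_j$ is within $\sqrt{L/n_j}$ of its empirical value.

   If no such law exists, make no further offers.
3. Solve (3) for $P$ and $\mathcal A'$. Set the ledger to $\hat z=z_{t_0}$, and draw fresh independent carries from $\varphi_L$.
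4. In each period, take the action that maximizes $F_t^P(\hat z,X_t,\cdot)$, breaking ties in a fixed order.
5. After offering cell $j$, end the epoch if a resource has just closed or if $j$ has been offered $\max\{1,n_j\}$ times in this epoch. Otherwise apply (4) and add $\hat C$ to $\hat z$.

By Carathéodory's theorem, $P_j$ can be chosen with at most $(N+1)^m$ atoms. We fix a measurable rule for the choice. Only open products are offered, so capacity is respected on every path, even if the forecast is wrong.

## 6. Theoretical Analysis

### 6.1 A heavy-tailed kernel

Fix a base scale $s_0\ge GL^{2m+3}$. Let $\mathcal S=\{s_0,2s_0,4s_0,\dots,s_*\}$, where $s_*$ is the first such number that is at least $s_0\sqrt T$. Then $|\mathcal S|\le L$. On each nonzero noise space $V$, define a density $k_V$ as follows.

- If $\kappa s_0L\le1$, let $k_V=\sum_{s\in\mathcal S}w_s\varphi_s$, where $w_s=\frac{s_0}4(\frac1s+\kappa)$ for $s>s_0$. These weights sum to at most $1/2$, and $w_{s_0}$ takes the remaining mass.
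- If $\kappa s_0L>1$, let $k_V=\varphi_{s_*}$.

In both cases,

$$\int|y|\,k_V(y)\,dy\lesssim\mu:=s_0^2L\,(1+\kappa\sqrt T). \tag{5}$$

**Lemma 2 (Domination).** Let $n\le T$. For $\ell\le n$, let $\nu_\ell$ and $\nu'_\ell$ be centered laws on $V$ that satisfy (2), have covariance at least $\sigma^2/2$ on $V$, and have covariances within $m\kappa$ of each other. Let $v_\ell\in V$ satisfy $|v_\ell|\le L\sqrt\ell$. Then for all $y\in V$,

$$\sum_{\ell=1}^n\big|k_V*(\nu_\ell-\nu_\ell')*\nu_{\ell-1}*\cdots*\nu_1\big|(y+v_\ell)\le\frac{k_V(y)}{2G}.$$

The proof is in Appendix B. The case $\kappa=0$ explains the weights. A replacement error made $\ell$ steps ago has diffused to width $\sqrt\ell$ and has mass about $\ell^{-3/2}$. Errors of age about $s^2$ thus leave mass about $1/s$ at distance $s$. A kernel can cover this mass while each dyadic scale contributes equally to its mean width, and there are only logarithmically many scales.

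### 6.2 A moment-to-control theorem

Let $K$ be the law of $\sum_Vy_V$, where the $y_V\sim k_V$ are independent. Define the smoothed gap

$$\bar g_t^P(z,j)=\int g_t^P(z+y,j)\,K(dy).$$

**Theorem 1 (Moment-to-control bound).** There is a number $\Delta\lesssim\Lambda(G\mu+T\varepsilon)$ with the following property. Let $P$ and $P'$ be models, and fix a submenu. Run any policy on that submenu from $(t_0,z_{t_0})$, with outcomes generated by $P'$. For a stopping time $\tau\in[t_0,T+1]$, put

$$\mathrm{Loss}=W^P_{t_0}(z_{t_0})-\mathbb E\Big[\sum_{t=t_0}^{\tau-1}r^{P'}_{j_t}+W^P_\tau(z_\tau)\Big],\qquad\Gamma=\sum_{t=t_0}^{\tau-1}\bar g^P_t(z_t,j_t).$$

Then

$$\tfrac12\,\mathbb E\Gamma-\Delta\ \le\ \mathrm{Loss}\ \le\ 2\,\mathbb E\Gamma+\Delta .$$

Stopping times refer to the history $\mathcal F_t$ available just before $X_t$ is revealed. The proof is in Appendix C.

**Theorem 2 (Two-moment invariance).** For any two models and any submenu,

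$$\sup_{t,z}|W_t^P(z)-W_t^{P'}(z)|\le\Delta.$$

In particular,

$$\big|\mathrm{OPT}-W_1^{\mathcal N}(0)\big|\lesssim\Lambda G^3L^{4m+7}(1+\kappa\sqrt T)+\Lambda T\varepsilon .$$

*Proof.* Apply Theorem 1 to the $P'$-optimal policy with $\tau=T+1$. Then $\mathrm{Loss}=W_{t_0}^P(z_{t_0})-W_{t_0}^{P'}(z_{t_0})$, and this is at least $-\Delta$ because $\Gamma\ge0$. Exchanging the models gives the first claim. For the second, take $s_0=GL^{2m+3}$ and use Lemma 1. ∎

If all cells share one noise space, this bound does not depend on the size of the menu.

### 6.3 Regret

The next lemma shows that agreement in moments makes the ledger close to the fitted model in likelihood ratio. This holds even when the fitted and true laws are mutually singular.

**Lemma 3 (Tracking).** Let $P_j$ and $Q_j$ be laws on $[0,1]^m$ supported on the same translate of $V\ne\{0\}$. Suppose $Q_j$ has covariance at least $\sigma^2/2$ on $V$, and all moments of the two laws agree to within $\delta\ge T^{-1/2}$. Start from $y_0\sim\varphi_L$ and apply (4) to independent draws from $Q_j$. Then $(\hat C_1,\dots,\hat C_n,y_n)$ has a density $H_n$ with respect to $P_j^{\otimes n}\otimes\varphi_L$, and

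$$\log\int H_n^2\;d(P_j^{\otimes n}\otimes\varphi_L)\lesssim n\delta^2 .$$

The proof is in Appendix D.

**Theorem 3 (Regret from a two-moment forecast).** Under Assumptions 1 and 2, for every capacity vector, Algorithm 1 is feasible on every path and satisfies

$$\mathrm{Reg}_T\lesssim\Lambda J^5L^{4m+9}\,(1+\kappa\sqrt T)+\Lambda J^2L^2\,T\varepsilon .$$

In particular, regret is polylogarithmic in $T$ when $\varepsilon\le1/T$ and $\kappa\le1/\sqrt T$.

The proof, in Appendix E, uses both sides of Theorem 1. The lower bound shows that the fitted policy accumulates little smoothed gap in its own model. That gap is nonnegative and has an exponential tail, so it stays small under the change of measure in Lemma 3. The upper bound then converts it into revenue in the true environment.

## 7. Structural Implications for LLM Product Design

### 7.1 Variability has a price

**Proposition 1 (Sharpness).** There are instances with one segment, one resource, $\Lambda=2$, and $\sigma\ge1/4$ that show each of the following.

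1. Two instances consistent with one forecast can have optimal values $2T\varepsilon$ apart.
2. Two such instances with identical means can have optimal values at least $\kappa\sqrt T/7-2$ apart.
3. A controller that ranks products by $r_j-\lambda_t^\top c_j$, with exact means and a fixed tie-breaking order, can have regret at least $\sqrt T/4-2$, whatever its prices $\lambda_t$.

The proof is in Appendix F. Parts 1 and 2 show that Theorem 2 has the right dependence on both radii, up to logarithms. Mean consumption affects optimal revenue at order $T$ and covariance at order $\sqrt T$, while the remaining shape has only a polylogarithmic effect. A token cap that reduces variance can therefore be valuable even if prices are adjusted to leave the means unchanged.

### 7.2 Comparison with Prediction-Clipped UCB

With exact means, the controller of Wong (2026) reduces to the type in part 3. On the same instance, Algorithm 1 with exact covariances has polylogarithmic regret.

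We do not use that paper's regret theorem, which needs a correction when forecasts are coarse. Its upper confidence bounds on consumption can suppress exploration permanently. Appendix F gives an example with linear regret.

## 8. Conclusion

A forecast of means and covariances determines optimal revenue up to a polylogarithmic error. Together with ordinary feedback, it also lets the platform earn that revenue under hard capacity constraints, however degenerate the fluid program is. It remains open whether the logarithmic exponent can be made independent of $m$, and whether a policy that never fits higher moments can achieve the same guarantee.

## Appendix A. Proof of the Penalty Lemma

Consumption under $Q$ is nonnegative. Backward induction shows that $W_t^Q$ is nonincreasing and that

$$W_t^Q(z+he_i)=W_t^Q(z)-\Lambda h\qquad\text{whenever }h\ge0\text{ and }z_i\ge B_i-1.$$

Suppose resource $i$ is closed at $z$ and $u_{a,i}>0$. By Assumption 1,

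$$F_t^Q(z,x,a)\le r_{x,a}-\Lambda c_{x,a,i}+W^Q_{t+1}(z)\le F^Q_t(z,x,0).$$

Products that are not open can therefore be omitted from the maximum. Closed resources stay closed, so backward induction gives the second claim.

It follows that some optimal policy for (3) uses only open products. That policy is feasible and earns at least $W_1^Q(0)$. Conversely, any feasible policy incurs a terminal penalty of at most $m\Lambda$. ∎

## Appendix B. Proof of the Domination Lemma

**Properties of the densities.** Directly from the definition,

$$\varphi_s(y+v)\le e^{|v|/s}\varphi_s(y),\qquad(\pi s)^{-d}e^{-|y|/s}\le\varphi_s(y)\le s^{-d}e^{-|y|/s}. \tag{6}$$

We have $|\operatorname{sech}(a+\mathrm ib)|\le\operatorname{sech}(a)/\cos b$ for $|b|\le1$. Cauchy's estimate on a polydisc of radius $s$ then gives, for directions $e_1,\dots,e_i\in V$ of Euclidean norm at most one,

$$|\partial_{e_1}\cdots\partial_{e_i}\varphi_s|\lesssim i!\,(m/s)^i\,\varphi_s, \tag{7}$$

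uniformly in $i$. The Fourier transform of $\varphi_s$ is $\prod_i\operatorname{sech}(\pi s\xi_i/2)$.

**Taylor step.** Fix $\ell$ and a scale $s$ that appears in $k_V$. Let $S$ have law $\nu_{\ell-1}*\cdots*\nu_1$, and put $f(y)=\mathbb E\varphi_s(y-S)$. Applying (2) to each sign vector gives

$$\mathbb Ee^{|S|/h}\lesssim1\qquad\text{for }h\ge\sqrt\ell.$$

Suppose that, for $i=2,3$, all partial derivatives of $f$ of order $i$ are bounded by $\beta_i\varphi_{s'}$, where $s'\ge L\sqrt\ell$. Expand $f$ to second order. The two laws have equal mass and mean, so the terms of order zero and one cancel. By (6), the remainder is $O(\beta_3\varphi_{s'}\,\mathbb E|Y|^3e^{|Y|})$ with $Y\sim\nu_\ell$ or $\nu'_\ell$, and (2) bounds this expectation. The shift by $v_\ell$ costs a factor of at most $e$. Hence

$$|f*(\nu_\ell-\nu'_\ell)|(y+v_\ell)\lesssim(\kappa\beta_2+\beta_3)\,\varphi_{s'}(y). \tag{8}$$

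**Recent errors: $s\ge L\sqrt\ell$.** By (6) and (7), we may take $s'=s$ and $\beta_i\lesssim s^{-i}$. There are at most $\min\{T,s^2\}$ such values of $\ell$, and

$$\min\{T,s^2\}\,(\kappa s^{-2}+s^{-3})\le 2/s_0 .$$

For the first form of $k_V$ this holds because $\kappa\le1/s_0$. For the second it holds because $s=s_*\ge s_0\sqrt T$. After averaging over $s$, these terms contribute $O(k_V(y)/s_0)$.

**Old errors: $s<L\sqrt\ell$.** This case occurs only for the first form of $k_V$, and it forces $\ell\ge2$. Let $s'=s'(\ell)$ be the smallest scale in $\mathcal S$ that is at least $L^2\sqrt\ell$. It exists and satisfies $s_0<s'<2L^2\sqrt\ell$. Let $\partial^if$ denote any partial derivative of order $i\in\{2,3\}$.

By Taylor expansion, there is $\xi_0(m,\sigma)>0$ such that the characteristic function of each of $\nu_1,\dots,\nu_{\ell-1}$ has modulus at most $\exp(-\sigma^2\|\xi\|_2^2/8)$ for $\|\xi\|_2\le\xi_0$. Outside this ball we use the decay of the transform of $\varphi_s$. Since $s\ge L$, Fourier inversion gives

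$$\|\partial^if\|_\infty\lesssim\ell^{-(d+i)/2}+e^{-s\xi_0/2}\lesssim\ell^{-(d+i)/2}.$$

Also, by (6) and (7),

$$|\partial^if(y)|\lesssim\mathbb Ee^{-|y-S|/(L\sqrt\ell)}\lesssim e^{-|y|/(L\sqrt\ell)}.$$

Take the geometric mean of these two bounds with weights $1-1/L$ and $1/L$. Since $\ell^{1/L}\le e$,

$$|\partial^if(y)|\lesssim\ell^{-(d+i)/2}e^{-|y|/s'}\lesssim L^{2m}\ell^{-i/2}\varphi_{s'}(y).$$

By (8), the term is $O\big(L^{2m}(\kappa\ell^{-1}+\ell^{-3/2})\varphi_{s'}(y)\big)$, uniformly in $s$.

The values of $\ell$ assigned to a given $s'$ satisfy $s'/(2L^2)<\sqrt\ell\le s'/L^2$. Over this range, $\kappa\ell^{-1}+\ell^{-3/2}$ sums to $O(\kappa+L^2/s')$. The old errors therefore contribute at most a constant times

$$L^{2m+2}\sum_{s'\in\mathcal S,\ s'>s_0}\Big(\kappa+\frac1{s'}\Big)\varphi_{s'}(y)\le\frac{4L^{2m+2}}{s_0}\,k_V(y).$$

Both contributions are $O(k_V(y)/(GL))$. Their sum is at most $k_V(y)/(2G)$ once $M_0$ is large. ∎

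## Appendix C. Proof of the Moment-to-Control Theorem

**An exact identity.** Let $Y_t=C_t-c^{P'}_{j_t}$ be the innovation in period $t$. For each nonzero noise space $V$, define functions $\rho_t^V$ on $V$, starting from $\rho^V_{t_0}=0$. If $V_{j_t}=V$, set

$$\rho^V_{t+1}(y)=\big[\rho_t^V*P^\circ_{j_t}+k_V*(P^\circ_{j_t}-P'^{\circ}_{j_t})\big](y+Y_t).$$

Otherwise set $\rho^V_{t+1}=\rho^V_t$. Each $\rho^V_t$ has integral zero.

Let $\pi_t$ be the convolution, over all $V$, of the signed measures $(k_V+\rho_t^V)\,dy$. It is $\mathcal F_t$-measurable and has total mass one. For $V=V_{j_t}$,

$$\begin{aligned}
\mathbb E\big[(k_V+\rho^V_{t+1})(y-Y_t)\mid\mathcal F_t,j_t\big]
&=\big[k_V*P'^\circ_{j_t}+\rho_t^V*P^\circ_{j_t}+k_V*(P^\circ_{j_t}-P'^\circ_{j_t})\big](y)\\
&=\big[(k_V+\rho_t^V)*P^\circ_{j_t}\big](y).
\end{aligned}$$

Hence, for every Lipschitz function $w$,

$$\mathbb E\Big[\int w(Y_t+y)\,\pi_{t+1}(dy)\ \Big|\ \mathcal F_t,j_t\Big]=\int w\;d(\pi_t*P^\circ_{j_t}). \tag{9}$$

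The identity is trivial for an action without noise.

**Positivity.** Let $\theta$ be the first time $t$ at which, for some $V$ and $\ell$, the last $\ell$ innovations before $t$ from cells with noise space $V$ have a sum of norm greater than $L\sqrt\ell$. Set $\theta=\infty$ if there is no such time.

A window is determined by its starting period and its length. Its innovations, padded with zeros after the horizon, are martingale differences that satisfy (2) conditionally. Chernoff's bound and a union bound over windows and sign vectors give

$$\mathbb P(\theta\le T+1)\le T^2\,2^m e^{-L^2/(2m^2)}\le T^{-6}.$$

Unrolling the recursion expresses $\rho_t^V$ as a sum of the terms in Lemma 2. The index $\ell$ counts offers backward from time $t$, and $v_\ell$ is the sum of the last $\ell$ innovations. So for $t<\theta$ we have $|\rho_t^V|\le k_V/(2G)$ for every $V$. Consequently $\pi_t$ is a probability measure, and

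$$\tfrac12K\le\pi_t\le2K\qquad(t<\theta). \tag{10}$$

**Telescoping.** Put $\Phi_t=\int W_t^P(z_t+y)\,\pi_t(dy)$ and $\tau'=\min\{\tau,\theta\}$. The rewards and coordinate means of the two models differ by at most $2\varepsilon$. On $\{t<\tau'\}$, identity (9) therefore gives

$$\mathbb E\big[r^{P'}_{j_t}+\Phi_{t+1}\mid\mathcal F_t,j_t\big]=\int F_t^P(z_t+y,j_t)\,\pi_t(dy)+O(\Lambda\varepsilon).$$

Write $F^P_t=\max_aF^P_t-g^P_t$. Since $X_t$ is independent of $\mathcal F_t$, the term containing the maximum has conditional mean $\Phi_t$. Summing over time,

$$\Phi_{t_0}-\mathbb E\Big[\sum_{t=t_0}^{\tau'-1}r^{P'}_{j_t}+\Phi_{\tau'}\Big]=\mathbb E\sum_{t=t_0}^{\tau'-1}\int g_t^P(z_t+y,j_t)\,\pi_t(dy)+O(\Lambda T\varepsilon).$$

By (10) and $g^P_t\ge0$, each integral on the right lies between $\frac12\bar g_t^P(z_t,j_t)$ and $2\bar g^P_t(z_t,j_t)$.

**Endpoints.** We always have

$$|\Phi_t-W_t^P(z_t)|\le\Lambda\int\|y\|_1\,|\pi_t|(dy).$$

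For $t<\theta$, including $t=t_0$, this is $O(\Lambda G\mu)$ by (5) and (10).

At $t=\theta$, only one factor of $\pi_t$ has just changed. The others are probability densities bounded by $\frac32k_V$. The changed factor is a signed sum of at most $2T+1$ probability densities, each with first absolute moment $O(\mu+T+\sum_t\|Y_t\|_1)$. Thus

$$\int\|y\|_1\,|\pi_\theta|(dy)\lesssim T\Big(G\mu+T+\sum_t\|Y_t\|_1\Big).$$

The right side has $L^2$ norm $O(T^2G\mu)$. By Cauchy–Schwarz, its expectation on $\{\theta\le T+1\}$ is $O(G\mu)$.

Finally, each period contributes $O(\Lambda)$ to Loss and to $\Gamma$ in conditional expectation. Replacing $\tau'$ by $\tau$ therefore changes them by $O(\Lambda T\cdot T^{-6})$. ∎

## Appendix D. Proof of the Tracking Lemma

Write $P$, $Q$, and $\varphi$ for $P_j$, $Q_j$, and $\varphi_L$. Moments lie in $[0,1]$, so we may assume $\delta\le1$. Note that $2^{-N}\le\delta^2$. Put $\beta=m/L$, and let $\Pi$ be the orthogonal projection onto $V$. Define

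$$f_P(v)=\int\varphi(v-\Pi c)\,P(dc),\qquad f_Q(v)=\int\varphi(v-\Pi c)\,Q(dc).$$

By (6), both are within a constant factor of $\varphi$.

Let $|D^iu|$ denote the largest absolute partial derivative of order $i$ of a smooth function $u$ on $\mathbb R^m$. Taylor's theorem and the agreement of moments give

$$\Big|\int u\,d(Q-P)\Big|\le\delta\sum_{i=1}^N\frac{m^i}{i!}|D^iu(0)|+\frac{2m^{N+1}}{(N+1)!}\sup_{[0,1]^m}|D^{N+1}u|. \tag{11}$$

Apply this to $c\mapsto\varphi(v-\Pi c)$, using (7) and $m\beta\le1/2$. We obtain

$$|f_Q-f_P|\lesssim\delta\varphi. \tag{12}$$

**One step.** Suppose the carry is distributed according to the measure $H\varphi$, where $H\ge0$. By homogeneity, normalize so that $\int H^2\varphi=1$. For independent $y\sim\varphi$ and $C,C'\sim Q$, define

$$U(v)=\mathbb E[H(y)\mid y+\Pi C=v],\qquad\mathcal D^2=\mathbb E\big(H(y)-U(y+\Pi C)\big)^2=1-\int U^2f_Q .$$

When the carry has measure $H\varphi$, the vector $v=y+\Pi C$ has density $Uf_Q$. The laws $P$ and $Q$ lie on the same translate of $V$, so (4) draws $\hat C$ from $\varphi(v-\Pi c)P(dc)/f_P(v)$. The new carry is $y'=v-\Pi\hat C$. The density of $(\hat C,y')$ with respect to $P\otimes\varphi$ is therefore

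$$H'(c,y')=(Uf_Q/f_P)(y'+\Pi c).$$

Its squared norm is

$$\|H'\|^2=\int \frac{U^2f_Q^2}{f_P}=1-\mathcal D^2+\int U^2(f_Q-f_P)+\int U^2\frac{(f_Q-f_P)^2}{f_P}. \tag{13}$$

The last integral is $O(\delta^2)$ by (12). We claim that $\int U^2(f_Q-f_P)=O(\delta\mathcal D+\delta^2)$.

**Proof of the claim.** Let $u(c)=\int U(v)^2\varphi(v-\Pi c)\,dv$. The integral in the claim equals $\int u\,d(Q-P)$. On $[0,N+1]^m$ we have $|\Pi c|\le L$, so (6) and (7) give $|D^iu|\lesssim i!\,\beta^i$ there. Moreover,

$$u(c+C)-u(c+C')=\int\big[U(y+\Pi C)^2-U(y+\Pi C')^2\big]\varphi(y-\Pi c)\,dy .$$

The variables $U(y+\Pi C)$ and $U(y+\Pi C')$ have $L^2$ norm at most one, and each is at distance $\mathcal D$ from $H(y)$. By Cauchy–Schwarz, the bracket has mean absolute value at most $4\mathcal D$. Now differentiate in $c$. For every partial derivative $w$ of $u$ of order $i-1$ and every $c\in[0,N+1]^m$,

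$$\mathbb E|w(c+C)-w(c+C')|\lesssim(i-1)!\,\beta^{i-1}\mathcal D .$$

Since $u$ depends only on $\Pi c$, the gradient $e=\nabla w(c)$ lies in $V$. Hence

$$\sigma^2\|e\|_2^2\le\mathbb E\langle e,C-C'\rangle^2\le\sqrt m\,\|e\|_2\;\mathbb E|\langle e,C-C'\rangle|.$$

The quantity $\langle e,C-C'\rangle$ differs from $w(c+C)-w(c+C')$ by at most $m^2\sup_{c+[0,1]^m}|D^{i+1}u|$. Put $\alpha_i=\sup_{[0,i]^m}|D^iu|$. Combining the last three facts gives a constant $M_1=M_1(m,\sigma)\ge1$ such that

$$\alpha_i\le M_1\big((N\beta)^{i-1}\mathcal D+\alpha_{i+1}\big)\qquad(1\le i\le N).$$

We also have $\alpha_{N+1}\lesssim((N+1)\beta)^{N+1}$. Choose $M_0$ large enough that $M_1(N+1)\beta\le1/2$. Iteration gives, for all $1\le i\le N+1$,

$$\alpha_i\le M_1\mathcal D\sum_{l\ge0}(M_1N\beta)^l+M_1^N\alpha_{N+1}\lesssim\mathcal D+2^{-N}.$$

Substituting into (11) proves the claim.

**Iteration.** By (13),

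$$\|H'\|^2\le1-\mathcal D^2+O(\delta\mathcal D+\delta^2)\le1+O(\delta^2).$$

Apply this to $H=H_n(\hat c_1,\dots,\hat c_n,\cdot)$ for each fixed history, and integrate against $P^{\otimes n}$. This gives $\|H_{n+1}\|^2\le(1+O(\delta^2))\|H_n\|^2$. Since $H_0=1$, the lemma follows. ∎

## Appendix E. Proof of the Regret Theorem

Regret is at most $T$, so we may assume $J\le T$. Take $s_0=JL^{2m+3}$. Enlarge $\Delta$ by a constant factor if necessary so that $\bar g_t^P\le\Delta$ for every model.

**Good epochs.** By Hoeffding's inequality, the following holds outside an event of probability $2JT(N+1)^me^{-2L}\le1/T$. For every cell and every $n\le T$, each empirical moment of the first $n$ observations is within $\sqrt{L/n}$ of its true value.

Call an epoch *good* if these inequalities hold for the data available at its start. In a good epoch, $Q_j$ meets the requirements of step 2, so a model $P$ is chosen. If $n_j\ge1$, the moments of $P_j$ and $Q_j$ agree to within $\delta_j=2\sqrt{L/n_j}$. Until the final summation, we condition on the history at the start of a good epoch.

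**The smoothed gap under the fitted model.** Run the $P$-optimal policy to the horizon in environment $P$, and put $\gamma_t=\bar g^P_t(z_t,j_t)$. From any starting state its Loss is zero, so Theorem 1 bounds the expected remaining sum by $2\Delta$. Hence

$$\mathbb E\Big[\sum_{t'\ge t}\gamma_{t'}\ \Big|\ \mathcal F_t,X_t\Big]\le3\Delta .$$

Since $(\sum_t\gamma_t)^n\le n!\sum_{t_1\le\dots\le t_n}\gamma_{t_1}\cdots\gamma_{t_n}$, successive conditioning gives $\mathbb E(\sum_t\gamma_t)^n\le n!\,(3\Delta)^n$. Therefore

$$\mathbb E\exp\Big(\frac1{6\Delta}\sum_t\gamma_t\Big)\le2. \tag{14}$$

**The smoothed gap on the ledger.** For each cell, generate $n_j$ fresh true outcomes in advance and apply (4) to them. Extend the resulting list of ledger entries to length $T$ with independent draws from $P_j$. These lists are independent across cells and independent of the segments.

Let $\mathrm{KL}$ be the relative entropy of their joint law with respect to independent draws from the $P_j$. Cells with $n_j=0$ or $V_j=\{0\}$ contribute zero. For each other cell, Jensen's inequality and Lemma 3 bound the contribution by $O(n_j\delta_j^2)=O(L)$. Thus $\mathrm{KL}\lesssim JL$.

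Run the $P$-optimal policy on these lists from $(t_0,z_{t_0})$ to the horizon, and let $\hat\Gamma$ be its total smoothed gap. During the epoch, its states and actions are the ledger values $\hat z_t$ and the actions of Algorithm 1. The Donsker–Varadhan entropy inequality and (14) give

$$\mathbb E\hat\Gamma\le6\Delta\,(\mathrm{KL}+\log2)\lesssim JL\Delta .$$

**The smoothed gap on the actual path.** Under $\varphi_L$, the event $|y|>L^3$ has probability $O(e^{-L^2/2})$. By Lemma 3 and Cauchy–Schwarz, any given carry exceeds $L^3$ in norm with probability at most $\exp(O(L)-L^2/4)$. So with probability at least $1-1/T$, no carry in the epoch does.

The difference $z_t-\hat z_t$ is the sum over cells of the current carry minus the initial carry. On the event just described, it equals $\sum_Vv_V$ with $v_V\in V$ and

$$\sum_V|v_V|\le2JL^3\le s_0.$$

By (6), $k_V(y-v_V)\le e^{|v_V|/s_0}k_V(y)$. Since gaps are nonnegative,

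$$\bar g_t^P(z_t,j_t)\le e\,\bar g_t^P(\hat z_t,j_t).$$

The total smoothed gap $\Gamma$ along the actual path of the epoch thus satisfies $\mathbb E\Gamma\le e\,\mathbb E\hat\Gamma+O(\Lambda)\lesssim JL\Delta$.

Let $\tau$ be the start of the next epoch, or $T+1$ if there is none. Apply the upper bound of Theorem 1 with $P'=Q$. Theorem 2 lets us replace $W^P$ by $W^Q$ at both ends, at a cost of $2\Delta$. Lemma 1 then replaces the submenu by the full menu. We obtain

$$W^Q_{t_0}(z_{t_0})-\mathbb E\Big[\sum_{t=t_0}^{\tau-1}r_{j_t}+W^Q_\tau(z_\tau)\Big]\lesssim JL\Delta. \tag{15}$$

**Summation.** Every epoch but the last closes a resource, samples a cell for the first time, or doubles a cell's count. There are thus $O(JL)$ epochs. Periods outside good epochs occur with probability at most $1/T$, and together they contribute $O(\Lambda T)$ to the telescoping sum. Summing (15), and using $W^Q_{T+1}\le0$ and Lemma 1, gives

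$$\mathrm{Reg}_T\lesssim\Lambda+J^2L^2\Delta .$$

Finally, $\Delta\lesssim\Lambda J^3L^{4m+7}(1+\kappa\sqrt T)+\Lambda T\varepsilon$. ∎

## Appendix F. Proof of the Sharpness Proposition

For part 1, use one product with envelope zero and mean revenue $1/2\pm\varepsilon$.

For the other parts, let $B=T/2$. Consider a product with price one and envelope one that is always bought. It consumes $1/2+h$ or $1/2-h$ with equal probability. Let $S_T$ be the sum of $T$ such outcomes, which are used in order.

A feasible policy consumes at most $\min\{S_T,B\}$. Offering whenever the envelope fits consumes at least $\min\{S_T,B\}-1$. By Wald's identity, expected revenue is twice expected consumption. Hence, with this product alone,

$$T-hb_T-2\le\mathrm{OPT}\le T-hb_T,$$

where $b_T$ is the mean absolute value of a sum of $T$ independent signs. Hölder's inequality with the second and fourth moments gives $b_T\ge\sqrt{T/3}$.

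For part 2, take $\tilde\Sigma=1/16$ and $h=\sqrt{1\pm\kappa}/4$. These two values of $h$ differ by at least $\kappa/4$.

For part 3, put both $h=0$ and $h=1/2$ on the menu, with the second first in the tie-breaking order. Their scores and envelopes coincide, so the controller offers only the second. It earns at most $T-b_T/2$, whereas $\mathrm{OPT}\ge T-2$. ∎

**The example in Section 7.2.** Take $B=T/2$ and $\varepsilon=1/2$, with two deterministic products of envelope one. Product 1 has $(r,c)=(1,1)$ and an exact forecast. Product 2 has $(r,c)=(1/2,1/4)$ and forecast $(0,1/2)$.

While product 2 is untried, Prediction-Clipped UCB assigns the scores $1-\lambda_t$ and $1/2-\lambda_t$. Product 2 is therefore never offered, and revenue is at most $T/2$. Offering the products in proportion $1:2$ earns $2T/3-O(1)$. The loss does not come from reservation overrides: with price cap $2$, cumulative use exceeds the buffered target by only $O(\sqrt T)$, so none occurs for large $T$.
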